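# A one-dimensional proof of bootstrap consistency for goodness-of-fit tests for the bivariate Poisson distribution

Claude

*Autonomous unpublished manuscript*

## Introduction

Pairs of positively correlated counts are often modelled by the bivariate Poisson distribution (BPD). The early tests of fit for this model, due to Crockett (1979) [3], Loukas and Kemp (1986) [11] and Rayner and Best (1995) [15], examine only a few moments and therefore miss some alternatives. Novoa Muñoz (2018) [12] studies three consistent tests built from the probability generating function (pgf), with statistics $R_{n,w}$, $S_{n,w}$ and $W_n$; see also Novoa-Muñoz and Jiménez-Gamero (2014) [13], (2016) [14]. The main theorem of [12] (Teoremas 2.2.7 and 3.2.3) says that the parametric bootstrap estimates their null distribution functions uniformly and almost surely, whether or not the data follow the model.

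The proof in [12] linearizes each statistic, proves the uniform convergence of several covariance kernels, and checks the conditions of the Hilbert space central limit theorem of Kundu, Majumdar and Mukherjee (2000) [9]. Recent work on count data, such as Ebner and Hlubinka (2026) [4], follows the same plan. Two general methods could shorten it. Leucht and Neumann (2009) [10] transfer the limit law of a degenerate $V$-statistic to the bootstrap by coupling; this still requires that limit law and a linearization in norm. Fernández and Rivera (2022) [6], the closest to this note in spirit, deduce the limit of a squared norm from limits of linear statistics, together with summability and tail conditions along an orthonormal basis.

The aim of this note is to give one proof for all three statistics that needs only the delta method and the central limit theorem on the real line. Each statistic is a squared norm $T_n=\|Y_n\|^2$. If $G$ is an independent standard Gaussian linear functional, then

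$$E\,e^{-t^2T_n/2}=E\,e^{itG(Y_n)}.$$

Once $G$ is fixed, $G(Y_n)$ is, up to a negligible term, a real sample mean minus its fitted value, multiplied by $\sqrt n$. It is therefore asymptotically normal, with some variance $Q=Q(G)$. The identity then shows that $T_n$ converges in law to the random variable $Q$. The argument has no remainder estimate in norm, no convergence of kernels, no tightness, no coupling and no eigenfunction expansion.

The Gaussian identity is classical. It is known as the Hubbard–Stratonovich transformation (Hubbard (1959) [8]), and similar Gaussian averaging underlies the theorems of Minlos and Sazonov. Studying the bootstrap along deterministic parameter sequences is also standard; see Henze (1996) [7] and Beran (1997) [2]. The contribution here is to use the identity to make the whole problem, including the estimated parameter, one-dimensional.

One hypothesis needs a comment. In [12] the estimator is assumed to have a linear expansion under the null hypothesis, and the proof also uses that expansion for the bootstrap sample. I state this use explicitly, as Batsidis, Milošević and Jiménez-Gamero (2024) [1, Assumption 3(i)] do in a related problem. It cannot be omitted: if the expansion is required only at each fixed parameter, the theorem is false (Section 3.4).

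Section 1 collects the tools, and Section 2 writes the statistics in a common form. Sections 3.1 and 3.2 prove the main theorem, which depends on nothing after them. The rest of Section 3 identifies the limit law and discusses the assumptions. Section 4 recovers the results on power, and Section 5 treats higher dimensions.

## 1. Preliminary results and definitions

### 1.1 Notation

- For $x\in\mathbb N_0^2$, $|x|=x_1+x_2$ and $u^x=u_1^{x_1}u_2^{x_2}$. Sums over $x$ run over $\mathbb N_0^2$.
- $\Theta=\{\theta\in\mathbb R^3:\theta_1>\theta_3,\ \theta_2>\theta_3,\ \theta_3>0\}$.
- $P_\vartheta$ and $E_\vartheta$ refer to iid sampling from the BPD with parameter $\vartheta$.
- $\mathcal P$ is the vector space of functions $f:\mathbb N_0^2\to\mathbb R$ of at most polynomial growth.
- $\nabla=(\partial_1,\partial_2,\partial_3)$ is the gradient with respect to the parameter.
- $\xrightarrow{L}$ denotes convergence in law, and $N(0,0)$ is the point mass at $0$.
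- $N_1,N_2,\dots$ are independent standard normal variables, and $C$ denotes a finite constant.

### 1.2 Preliminary results

Three textbook facts about real random variables will be used. For (A) and (C) see van der Vaart (1998, Chapter 2) [16]; for (B) see Feller (1971, Section XIII.1) [5].

**(A) Lindeberg's theorem.** For each $n$, let $\zeta_{n1},\dots,\zeta_{nn}$ be iid and centred. If $\zeta_{n1}\xrightarrow{L}\zeta$ and the $\zeta_{n1}^2$ are uniformly integrable, then $n^{-1/2}\sum_i\zeta_{ni}\xrightarrow{L}N(0,E\zeta^2)$. (Uniform integrability gives both the convergence of the variances and Lindeberg's condition.)

**(B) Continuity theorem.** If $T_n$ and $Q$ take values in $[0,\infty)$ and $Ee^{-sT_n}\to Ee^{-sQ}$ for all $s>0$, then $T_n\xrightarrow{L}Q$.

**(C) Pólya's theorem.** If $T_n\xrightarrow{L}Q$ and $Q$ has no atoms, then the distribution functions converge uniformly.

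Given a real separable Hilbert space $H$ with orthonormal basis $(e_k)$, put

$$G(h)=\sum_k\langle h,e_k\rangle N_k,\qquad h\in H.$$

The map $G$ is a linear isometry into $L^2$, and the variables $G(h)$ are centred and jointly Gaussian. If $\sum_k\|h_k\|<\infty$, then $\sum_kE|G(h_k)|<\infty$, and so

$$G\Big(\sum_kh_k\Big)=\sum_kG(h_k)\quad\text{a.s.}\tag{1}$$

### 1.3 The bivariate Poisson distribution

For $\vartheta\in\Theta$, the BPD is the law of $(M_1+M_3,M_2+M_3)$, where $M_1,M_2,M_3$ are independent Poisson variables with means $\vartheta_1-\vartheta_3$, $\vartheta_2-\vartheta_3$, $\vartheta_3$. It gives positive mass to every $x$, and its pgf is

$$g(u;\vartheta)=\exp\{\vartheta_1(u_1-1)+\vartheta_2(u_2-1)+\vartheta_3(u_1-1)(u_2-1)\}=\sum_xp(x;\vartheta)u^x.$$

This formula defines smooth functions $p(x;\cdot)$ on all of $\mathbb R^3$, so estimates outside $\Theta$ cause no difficulty. Cauchy's estimate on $|u_1|=|u_2|=2$, applied to $g$ and $\nabla g$, gives

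$$|p(x;\vartheta)|+\|\nabla p(x;\vartheta)\|\le C\,2^{-|x|}\tag{2}$$

uniformly for $\vartheta$ in a bounded set. Hence, for every $f\in\mathcal P$, the function

$$m_f(\vartheta)=\sum_xf(x)p(x;\vartheta)$$

is continuously differentiable on $\mathbb R^3$ and may be differentiated term by term.

## 2. Test statistics

Let $X_1,\dots,X_n$ be iid copies of a vector $X\in\mathbb N_0^2$. The hypothesis $H_0$ is that $X$ has a BPD with some parameter in $\Theta$. Let $p_n(x)$ be the relative frequency of $x$, let $g_n(u)=\sum_xp_n(x)u^x$, and let $\hat\theta_n$ be an estimator of the parameter.

Let $w\ge0$ be an integrable weight on $[0,1]^2$. Assume $\int w>0$, since otherwise the weighted statistics vanish and their bootstrap consistency is trivial. Put

$$D_\vartheta\varphi=\Big(\frac{\partial\varphi}{\partial u_1}-\{\vartheta_1+\vartheta_3(u_2-1)\}\varphi,\ \ \frac{\partial\varphi}{\partial u_2}-\{\vartheta_2+\vartheta_3(u_1-1)\}\varphi\Big).$$

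The first two statistics of [12] are

$$R_{n,w}=n\int_{[0,1]^2}\{g_n(u)-g(u;\hat\theta_n)\}^2w(u)\,du,\qquad S_{n,w}=n\int_{[0,1]^2}\|D_{\hat\theta_n}g_n(u)\|^2w(u)\,du.$$

The third, $W_n$, is the sum of the squares of all the coefficients of the two polynomials in $D_{\hat\theta_n}g_n$.

Since $D_\vartheta g(\cdot;\vartheta)=0$ for every $\vartheta$, all three can be written as

$$T_n=\|Y_n\|_H^2,\qquad Y_n=\sqrt n\,L_{\hat\theta_n}\{g_n-g(\cdot;\hat\theta_n)\},$$

with the following choices.

| $T_n$ | $L_\vartheta$ | $H$ |
|---|---|---|
| $R_{n,w}$ | identity | $L^2(w)$ |
| $S_{n,w}$ | $D_\vartheta$ | $L^2(w)\times L^2(w)$ |
| $nW_n$ | $D_\vartheta$ | pairs of power series, with the $\ell^2$ norm of the coefficients |

From now on $T_n$ is any one of these. Fix $\theta\in\Theta$. As $L_\vartheta$ is affine in $\vartheta$, there are $v_0(x),\dots,v_3(x)\in H$ with

$$L_\vartheta u^x=v_0(x)+\sum_{j=1}^3(\vartheta_j-\theta_j)v_j(x).$$

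Monomials have bounded norms, so $\|v_j(x)\|\le C(1+|x|)$. Writing $z_n(x)=\sqrt n\{p_n(x)-p(x;\hat\theta_n)\}$, we obtain

$$Y_n=\sum_xz_n(x)\Big\{v_0(x)+\sum_{j=1}^3(\hat\theta_{jn}-\theta_j)v_j(x)\Big\},\tag{3}$$

and by (2) the series converges absolutely in $H$.

The $v_0(x)$ span an infinite-dimensional subspace of $H$. Indeed, the first component of $v_0(x)$ is a polynomial of degree $|x|$ in the first case and $|x|+1$ in the others, and a nonzero polynomial has nonzero norm.

## 3. Approximation of the null distribution

### 3.1 Asymptotic null distribution

The first assumption is Supuesto 2.2.1 of [12].

**Assumption 3.1.** There is a function $\ell:\mathbb N_0^2\times\Theta\to\mathbb R^3$ such that, for each $\vartheta\in\Theta$, $E_\vartheta\ell(X;\vartheta)=0$, $E_\vartheta\|\ell(X;\vartheta)\|^2<\infty$ and, under $P_\vartheta$,

$$\sqrt n(\hat\theta_n-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n\ell(X_i;\vartheta)+o_P(1).\tag{4}$$

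The original and bootstrap samples will be treated together. Call a sequence $\theta_n\to\theta$ in $\Theta$ *admissible* if, when the $n$th sample is drawn from $P_{\theta_n}$:

- (4) holds with $\vartheta=\theta_n$;
- $\ell(x;\theta_n)\to\ell(x;\theta)$ for each $x$;
- the variables $\|\ell(X_1;\theta_n)\|^2$ are uniformly integrable.

Under Assumption 3.1 the constant sequence is admissible. For $f\in\mathcal P$ define

$$Z_n(f)=\sum_xz_n(x)f(x)=\sqrt n\Big\{\frac1n\sum_{i=1}^nf(X_i)-m_f(\hat\theta_n)\Big\},$$

$$Af=f-m_f(\theta)-\nabla m_f(\theta)\cdot\ell(\cdot\,;\theta),\qquad\sigma^2(f)=\sum_x\{Af(x)\}^2p(x;\theta).$$

The map $A$ is linear, so $\sigma^2$ is a finite, nonnegative quadratic form on $\mathcal P$.

**Lemma 3.2.** *Under Assumption 3.1 and along an admissible sequence, $\hat\theta_n\to\theta$ in probability and $Z_n(f)\xrightarrow{L}N(0,\sigma^2(f))$ for every $f\in\mathcal P$.*

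**Proof.** The normalized sum in (4) has bounded second moment, so $\sqrt n(\hat\theta_n-\theta_n)=O_P(1)$. This proves the first claim. The mean value theorem for $m_f$ and (4) then give

$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^ny_n(X_i)+o_P(1),\qquad y_n=f-m_f(\theta_n)-\nabla m_f(\theta)\cdot\ell(\cdot\,;\theta_n).\tag{5}$$

The variables $y_n(X_1)$ are centred. Their squares are uniformly integrable, by admissibility and because $E_{\theta_n}f(X)^4$ is bounded by (2). Finally, $y_n(x)\to Af(x)$ and $p(x;\theta_n)\to p(x;\theta)$ for each $x$. By (2) and dominated convergence, the law of $y_n(X_1)$ therefore converges weakly to that of $Af(X)$ under $P_\theta$. Apply (A). $\square$

Now take $G$ on $H$ independent of the sample, and put $F_j(x)=G(v_j(x))$ for $0\le j\le3$. Since

$$E\sum_x\frac{|F_j(x)|}{(1+|x|)^4}\le C\sum_x\frac1{(1+|x|)^3}<\infty,\tag{6}$$

the four random functions $F_j$ belong to $\mathcal P$ almost surely.

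**Theorem 3.3.** *Under Assumption 3.1 and along every admissible sequence,*

$$T_n\xrightarrow{L}Q:=\sigma^2(F_0).$$

*The law of $Q$ does not depend on the sequence and has no atoms.*

**Proof.** Consider the real random variable

$$U_n=Z_n(F_0)+\sum_{j=1}^3(\hat\theta_{jn}-\theta_j)Z_n(F_j).$$

With the sample fixed, $U_n=G(Y_n)$ by (1) and (3), so $U_n$ has the law $N(0,T_n)$. With $F_0,\dots,F_3$ fixed, Lemma 3.2 gives $U_n\xrightarrow{L}N(0,Q)$, since each of the last three terms is $o_P(1)O_P(1)$. By Fubini's theorem and bounded convergence,

$$E\,e^{-t^2T_n/2}=E\,e^{itU_n}\longrightarrow E\,e^{-t^2Q/2},\qquad t\in\mathbb R.\tag{7}$$

Hence $T_n\xrightarrow{L}Q$ by (B). The definition of $Q$ does not involve the sequence.

It remains to exclude atoms. For $e\in H$ let $f_e(x)=\langle v_0(x),e\rangle$, a function in $\mathcal P$. The linear map $e\mapsto f_e$ is injective on the infinite-dimensional span of the $v_0(x)$. On the other hand, $\sigma^2(f)=0$ forces $Af\equiv0$, so that $f$ lies in the span of $1$ and the three components of $\ell(\cdot\,;\theta)$. Thus $\sigma^2(f_e)>0$ for some unit vector $e$.

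Write $F_0=Nf_e+F'$ with $N=G(e)$. Every $F'(x)$ is uncorrelated with the standard normal variable $N$, so by joint normality $F'$ is independent of $N$. Given $F'$, the variable $Q=\sigma^2(Nf_e+F')$ is a quadratic polynomial in $N$ with leading coefficient $\sigma^2(f_e)>0$. It takes any given value with probability zero. $\square$

### 3.2 Bootstrap approximation of the null distribution

The data may now have any law on $\mathbb N_0^2$. Given the data, and provided $\hat\theta_n\in\Theta$, draw $X_1^*,\dots,X_n^*$ from $P_{\hat\theta_n}$. Let $\hat\theta_n^*$ and $T_n^*$ be the estimator and the statistic computed from this sample, and let $P_*$ denote conditional probability given the data.

**Assumption 3.4.** Assumption 3.1 holds, and:

1. For some neighbourhood $\Theta_0\subseteq\Theta$ of $\theta$,
$$\sup_{\vartheta\in\Theta_0}E_\vartheta\big[\|\ell(X;\vartheta)\|^2I\{\|\ell(X;\vartheta)\|>\gamma\}\big]\to0\quad\text{as }\gamma\to\infty.$$
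2. For each $x$, the function $\ell(x;\cdot)$ is continuous at $\theta$.
3. Expansion (4) applies to the bootstrap sample: almost surely,
$$\sqrt n(\hat\theta_n^*-\hat\theta_n)=\frac1{\sqrt n}\sum_{i=1}^n\ell(X_i^*;\hat\theta_n)+o_{P_*}(1).$$

Conditions 1 and 2 are taken from Supuesto 2.2.4 of [12]. The continuity of the covariance matrix of $\ell$, also required there, need not be assumed. Condition 3 is what [12] uses at the start of the proofs of Teoremas 2.2.7 and 3.2.3, when it repeats the linearization for the bootstrap sample.

**Theorem 3.5 (main theorem).** *Let $X_1,X_2,\dots$ be iid with values in $\mathbb N_0^2$. Suppose that $\hat\theta_n\to\theta\in\Theta$ almost surely and that Assumption 3.4 holds. Then, for $T_n=R_{n,w}$, $S_{n,w}$ or $nW_n$,*

$$\sup_{t\in\mathbb R}\big|P_*(T_n^*\le t)-P_\theta(T_n\le t)\big|\longrightarrow0\quad\text{almost surely.}$$

**Proof.** For almost every realization of the data, the numerical sequence $\theta_n=\hat\theta_n$ eventually lies in $\Theta_0$, and from then on it is admissible by Assumption 3.4. The constant sequence $\theta$ is admissible too. By Theorem 3.3 and (C), both distribution functions converge uniformly to that of $Q$. $\square$

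Let $K$ be the distribution function of $Q$. The bootstrap $p$-value is therefore

$$p_n^*=P_*(T_n^*\ge T_n)=1-K(T_n)+o(1)\quad\text{a.s.}\tag{8}$$

Under $H_0$ it is asymptotically uniform, because $K$ is continuous. So the test that rejects when $p_n^*\le\alpha$ has asymptotic level $\alpha\in(0,1)$.

### 3.3 The form of the limit

The main theorem did not require the law of $Q$, but its usual description is easily recovered. Put

$$\xi(x)=v_0(x)-L_\theta g(\cdot;\theta)-\sum_{j=1}^3\ell_j(x;\theta)\,L_\theta\partial_jg(\cdot;\theta),\qquad h(x,x')=\langle\xi(x),\xi(x')\rangle.$$

Since $E_\theta\|\xi(X)\|^2<\infty$, the operator $\tau\mapsto E_\theta\{h(\cdot,X)\tau(X)\}$ on $L^2(P_\theta)$ is symmetric, nonnegative and of trace class. Let $(\phi_k)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_k$.

**Proposition 3.6.** *Under $P_\theta$ and Assumption 3.1,*

$$T_n=\frac1n\sum_{i,j=1}^nh(X_i,X_j)+o_P(1)\ \xrightarrow{L}\ \sum_k\lambda_kN_k^2.$$

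**Proof.** By (1), $AF_0(x)=G(\xi(x))$, and the coefficients of $AF_0$ in the basis $(\phi_k)$ are $G(E_\theta\{\phi_k(X)\xi(X)\})$. These are centred and jointly Gaussian with covariances $\lambda_k\delta_{kl}$. By Parseval's identity, $Q$ has the law of $\sum_k\lambda_kN_k^2$.

Let $\Delta_n=Y_n-n^{-1/2}\sum_i\xi(X_i)$. With the sample fixed, $U_n-n^{-1/2}\sum_iAF_0(X_i)$ has the law $N(0,\|\Delta_n\|^2)$. With the $F_j$ fixed, it is $o_P(1)$ by (5). As in (7), $Ee^{-\|\Delta_n\|^2/2}\to1$, so $\|\Delta_n\|=o_P(1)$. Since $\|Y_n\|=O_P(1)$, the expansion follows. $\square$

**Remark 3.7.** For $R_{n,w}$ and $S_{n,w}$ this is Teorema 2.2.3 of [12]. For $nW_n$, the kernel printed in Teorema 3.2.1 lacks the cross terms between $v_0$ and $\ell$ that appear in $h$. They come from the first-order Taylor term, which is discarded there although it has the same order as the terms retained. The statement of the bootstrap theorem is unaffected.

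### 3.4 The condition on the bootstrap sample

Let $\bar X_1,\bar X_2$ be the sample means of the two coordinates. The moment estimator $\tilde\theta_n$ consists of these means and the sample covariance with divisor $n$. It satisfies (4) with

$$\ell(x;\vartheta)=\big(x_1-\vartheta_1,\ x_2-\vartheta_2,\ (x_1-\vartheta_1)(x_2-\vartheta_2)-\vartheta_3\big).$$

The remainder is $(0,0,-\sqrt n(\bar X_1-\vartheta_1)(\bar X_2-\vartheta_2))$, whose expected norm is at most $(\vartheta_1\vartheta_2/n)^{1/2}$. Together with (2), this shows that every sequence $\theta_n\to\theta$ in $\Theta$ is admissible for $\tilde\theta_n$, and that Assumption 3.4 holds whenever $\tilde\theta_n\to\theta$ a.s.

A modification in the style of Hodges' estimator (compare Beran (1997) [2]) shows that condition 3 cannot be deleted.

**Proposition 3.8.** *Let the data follow $P_\theta$ with $\theta=(1,1,\tfrac12)$. There is a strongly consistent estimator satisfying Assumption 3.1 with the polynomial $\ell$ above, and hence all of Supuesto 2.2.4 of [12], for which the supremum in Theorem 3.5 has upper limit $1$ almost surely.*

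**Proof.** For $n\ge3$ put $a_n=(\log\log n)^{1/2}$, $B_n=\sqrt n(\bar X_1-1)$ and

$$\hat\theta_n=\tilde\theta_n+n^{-1/4}\,I\{a_n\le B_n\le n^{1/3}\}\,(1,0,0).$$

This estimator is strongly consistent. Under a fixed $P_\vartheta$, either $B_n=O_P(1)$ or $|B_n|$ has order $\sqrt n$. The indicator thus vanishes with probability tending to one, and (4) holds with the same $\ell$.

By the law of the iterated logarithm, $\limsup B_n/a_n=\sqrt2$ almost surely under $P_\theta$. Fix such a realization, with $\hat\theta_n\to\theta$, and a subsequence on which $a_n\le B_n\le2a_n\le n^{1/3}$. Along it,

$$B_n^*=\sqrt n(\bar X_1^*-\hat\theta_{1n})+B_n+n^{1/4}=n^{1/4}\{1+o_{P_*}(1)\}.$$

So $\hat\theta_n^*=\tilde\theta_n^*+n^{-1/4}(1,0,0)$ with $P_*$-probability tending to one. Lemma 3.2 for $\tilde\theta_n^*$ and the mean value theorem give $\hat\theta_n^*\to\theta$ and $n^{-1/4}Z_n^*(f)\to-\partial_1m_f(\theta)$ in $P_*$-probability, for each $f\in\mathcal P$.

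Take $e=L_\theta\partial_1g(\cdot;\theta)$, which equals $(u_1-1)g(\cdot;\theta)$ or $(g(\cdot;\theta),0)$ and is nonzero. Applying the last limit to $f=\langle v_j(\cdot),e\rangle$ in (3) gives $n^{-1/4}\langle Y_n^*,e\rangle\to-\|e\|^2$. Hence $T_n^*\to\infty$ in $P_*$-probability along the subsequence. But $T_n$ converges in law under $P_\theta$, by Theorem 3.3. $\square$

## 4. Alternatives

### 4.1 Fixed alternatives

**Theorem 4.1.** *Let $X$ have pgf $g$, and suppose that $\hat\theta_n\to\theta\in\mathbb R^3$ almost surely. For $S_{n,w}$ and $nW_n$, suppose also that $E|X|<\infty$. Then*

$$T_n/n\longrightarrow\|L_\theta\{g-g(\cdot;\theta)\}\|^2\quad\text{a.s.},$$

*and the limit is zero only if $g=g(\cdot;\theta)$. If, in addition, $H_0$ is false and the hypotheses of Theorem 3.5 hold, then $p_n^*\to0$ almost surely.*

**Proof.** Formula (3) and the bound on the $v_j$ hold for any $\theta\in\mathbb R^3$. Let $p$ be the probability function of $X$, and put $\kappa(x)=\sum_{j=0}^3\|v_j(x)\|$. Then $E\kappa(X)<\infty$, with $\kappa$ bounded in the case of $R_{n,w}$. The strong law and Scheffé's lemma give $\sum_x\kappa(x)|p_n(x)-p(x)|\to0$ a.s., and (2) gives $\sum_x\kappa(x)|p(x;\hat\theta_n)-p(x;\theta)|\to0$ a.s. The limit now follows from (3).

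If the limit is zero, the analytic function $L_\theta\{g-g(\cdot;\theta)\}$ vanishes on all of $(0,1)^2$. This settles the case of $R_{n,w}$. In the other cases, $D_\theta g$ is $g(\cdot;\theta)$ times the gradient in $u$ of $g/g(\cdot;\theta)$. That ratio is therefore constant, and it equals $1$ at $u=(1,1)$. The last assertion follows from (8), since $T_n\to\infty$. $\square$

### 4.2 Contiguous alternatives

Let the $n$th sample be iid with probability function

$$q_n(x)=p(x;\theta)\{1+b_n(x)/\sqrt n\},$$

where $\theta\in\Theta$, $E_\theta b_n(X)=0$, $b_n\to b$ pointwise and $\sup_nE_\theta b_n(X)^4<\infty$.

**Theorem 4.2.** *Under these alternatives and Assumption 3.1,*

$$T_n\xrightarrow{L}\sum_k\lambda_k(N_k+c_k)^2,\qquad c_k=\sum_xb(x)\phi_k(x)p(x;\theta).$$

(The factor $p(x;\theta)$ is missing from the formula for $c_k$ printed in [12].)

**Proof.** Under $P_\theta$, the likelihood ratio of the sample has second moment $(1+E_\theta b_n^2/n)^n\le C$. By the Cauchy–Schwarz inequality, terms that are $o_P(1)$ under $P_\theta$ remain so under $q_n$. Thus $\hat\theta_n\to\theta$ in probability, and (5) holds with $y_n=y:=Af$.

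In $L^2(P_\theta)$ we have $b_n\to b$ and $\sqrt n(e^{ity/\sqrt n}-1)\to ity$. Therefore

$$\sum_xq_n(x)e^{ity(x)/\sqrt n}=1+\frac1n\Big\{itE_\theta(by)-\frac{t^2}2\sigma^2(f)\Big\}+o(1/n),$$

and so $Z_n(f)\xrightarrow{L}N(E_\theta(b\,Af),\sigma^2(f))$. Repeat (7), and expand $AF_0$ as in Proposition 3.6. This gives

$$Ee^{-t^2T_n/2}\longrightarrow\prod_kE\,e^{itc_k\sqrt{\lambda_k}N_1-t^2\lambda_kN_1^2/2}=\prod_kE\,e^{-t^2\lambda_k(N_2+c_k)^2/2},$$

because the $k$th factor on either side equals $E\exp\{it\sqrt{\lambda_k}\,N_1(N_2+c_k)\}$. The series in the statement is a.s. finite, as $\sum_k\lambda_k$ and $\sum_kc_k^2$ are finite. Apply (B). $\square$

## 5. Extensions

For the $d$-variate Poisson distribution of [12, Chapter 6], the pgf is again entire in $u$ and in the parameter, so (2) holds. The $i$th component of $D_\vartheta\varphi$ becomes

$$\frac{\partial\varphi}{\partial u_i}-\Big\{\vartheta_i+\vartheta_{d+1}\Big(\prod_{j\ne i}u_j-1\Big)\Big\}\varphi.$$

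This operator is affine in $\vartheta$, the bound $\|v_j(x)\|\le C(1+|x|)$ persists, and the $v_0(x)$ have unbounded degrees. The proof of Theorem 3.5 therefore applies with $d+1$ parameters in place of three, once the exponents $4$ and $3$ in (6) are replaced by $d+2$ and $d+1$.
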